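# Exact Learning of Discretized Concepts with Tame Boundaries in Constant Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a single algorithm that exactly learns geometric concepts with curved boundaries over the grid $\{1,\dots,n\}^d$, for any constant $d$. It uses only equivalence queries and is told nothing about the form of the boundary.

First, it learns any Boolean function of $m$ polynomial inequalities of degree $D$ in time polynomial in $m$, $D$, and $\log n$.

Next, we consider transcendental boundaries. Fix any family of sets defined by a first-order formula using addition, multiplication, and exponentiation, with arbitrary real parameters. The algorithm learns any Boolean function of $m$ members of the family in time polynomial in $m$ and $\log n$, with an exponent that depends on the family. For a fixed family definable in an arbitrary o-minimal structure, the time is $m^{O(1)}n^{o(1)}$. No particular rate can replace this $o(1)$, even for plane regions under analytic curves and deterministic learners with membership queries and unlimited time.

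The transcendental results follow from a structure theorem: each such set contains a semialgebraic set of small complexity with exactly the same grid points. Finally, we show that the algorithm tolerates false counterexamples at a cost polynomial in their number.

**Key words.** computational learning, exact learning, equivalence queries, geometric concepts, threshold degree, o-minimal structures

**AMS subject classifications.** 68Q32, 03C64, 14P10

## 1. Introduction

Bshouty, Goldberg, Goldman, and Mathias [10] showed that, in constant dimension, a discretized region bounded by $m$ hyperplanes of known slopes can be identified in time polynomial in $m$ and $\log n$. They asked what happens when the slopes are unknown. Ben-David, Bshouty, and Kushilevitz [6] answered that question, and also treated algebraic surfaces of constant degree. We study the general question behind both papers: which shapes can be learned exactly, and what must the learner know about them in advance?

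The difficulty with a curved boundary lies in exactness. Piecewise polynomial approximation classifies the grid points that keep some distance from the boundary. The remaining points may lie on the boundary or arbitrarily close to it, and their labels must also be correct. Smoothness does not control these points. We show that a plane region under an infinitely differentiable curve can force $n/\log n$ queries.

A condition that does control them is o-minimality, the usual formalization of tame geometry. We describe one deterministic algorithm, whose only inputs are $n$ and $d$. For constant $d$, it learns an arbitrary Boolean function of $m$ sets within the following bounds.

| The $m$ sets are | Time and equivalence queries |
|---|---|
| polynomial inequalities of degree $D$ | $\mathrm{poly}(m,D,\log n)$ |
| Pfaffian sets of constant order and degree $D$ | $\mathrm{poly}(m,D,\log n)$ |
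| members of a fixed family definable from $+,\times,<,\exp$ | $\mathrm{poly}(m,\log n)$ |
| members of a fixed o-minimal family | $m^{O(1)}n^{o(1)}$ |

In the second and third rows the exponent depends on the order and on the family, respectively. Real coefficients are unrestricted throughout.

The third row includes the regions $x_1^a+x_2^b\le c$, the decision regions of sigmoidal networks of a fixed architecture, and the level sets of mixtures of a fixed number of Gaussians. Quantifiers are allowed, so it also includes their projections, convex hulls, and Minkowski sums. The fourth row includes the sublevel sets, in a compact box, of any fixed function that is analytic near that box.

The main step is a statement about lattice points (Theorems 3 and 4). A tame set $X$ contains a semialgebraic set of small complexity that includes every grid point of $X$. To find it, we construct integer polynomials such that, at each boundary point of $X$, one of them has absolute value less than 1. The region where all of them have absolute value at least 1 avoids the boundary, so each of its components has a single label. Every other grid point is a zero of one of the polynomials, because their values at grid points are integers. These points lie in algebraic sets of lower dimension, where we repeat the argument.

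Section 2 gives the model, section 3 reviews earlier work, and section 4 states the geometric results that we cite. Section 5 presents the algorithm and treats algebraic boundaries. Section 6 proves the structure theorems, and section 7 applies them to learning and to circuit size. Section 8 deals with false counterexamples. Section 9 proves the lower bounds, and section 10 lists open problems.

## 2. Learning model

We use Angluin's model [2]. Let $\mathcal N_n=\{1,\dots,n\}$, where $n\ge2$. The target is an unknown set $g\subseteq\mathcal N_n^d$. A set $X\subseteq\mathbb R^d$ represents the target $X\cap\mathcal N_n^d$. Thus digitizing a shape $X\subseteq[0,1]^d$ at resolution $1/n$ gives the target represented by $nX$.

In an *equivalence query* the learner proposes a hypothesis. The oracle answers "yes" if it agrees with $g$ on the entire grid. Otherwise it returns a point of disagreement, chosen adversarially. Learning ends when the answer is "yes." A *membership query* asks for the label of one grid point. We consider membership queries only in lower bounds.

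Time is measured in bit operations. The real numbers that define the target are never given to the learner.

## 3. Previous work

Maass and Turán [18] gave a polynomial-time algorithm for one discretized halfspace. Applied to the vector of monomials, it learns one polynomial inequality. The composition theorem of [6] handles Boolean functions of many inequalities when the dimension and the degree are both constant. It is the closest learning result to ours. Work on nonconstant dimension, such as that of Beimel and Kushilevitz [5] on boxes and of Alman, Patel, and Servedio [1] on PAC learning functions of halfspaces, concerns a different range of parameters.

Definability has been used to bound sample sizes, for example by Karpinski and Macintyre [15] and recently by Filmus et al. [13]. An o-minimal family has finite VC dimension [11]. Hence the halving algorithm [17] learns one member of a *known* family with $O(\log n)$ queries. That argument gives no bound on time, since one must determine which labelings the family can produce. We know of no earlier efficient exact learner for general exponential or Pfaffian families.

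Section 5 combines known tools. Newman's approximation of the sign function [19] was used to combine threshold functions by Beigel, Reingold, and Spielman [4], and in learning by Klivans, O'Donnell, and Servedio [16]. We observe that in constant dimension this method takes polynomial time even for unbounded weights and growing degree.

Section 6 builds on the method of Bombieri and Pila [9] for counting lattice points. Pila and Wilkie [21] proved that a definable set has few rational points outside its infinite connected semialgebraic subsets. Binyamini, Novikov, and Zak [7] obtained polylogarithmic bounds in the Pfaffian and exponential cases. We take four things from this literature:

- the parametrization theorems of [21] and [7];
- the pigeonhole construction of auxiliary polynomials, as in Wilkie [23], which Habegger [14] used for rational points *near* a definable set;
- the reduction of dimension through coordinate projections [21];
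- the restriction of existential witnesses to a compact box [7].

The counting theorems, including Pila's refinement in terms of blocks [20], do not describe which grid points lie in a solid body. For those theorems a connected open set is already a single block. Our contribution is to apply the auxiliary polynomials to the relative boundary at each stage, and so recover the label of every grid point.

## 4. Preliminaries

The dimension $d$ is constant. Constants in $O(\cdot)$ depend only on $d$ unless we say otherwise. Logarithms have base 2, and distances are in the maximum norm. We write $Z(Q)$ for the real zero set of a polynomial $Q$, and $\overline A$ for the closure of $A$.

**Definition 1.** A subset of $\mathbb R^d$ has *complexity at most $b$* if it is a Boolean combination of at most $b$ sets $\{p>0\}$, where each $p$ is a real polynomial of degree at most $b$.

A union of $t$ such sets has complexity at most $tb$.

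**Fact 1** ([3, Chapter 16]). *If $S\subseteq\mathbb R^d$ has complexity at most $b\ge2$, then every union of connected components of $S$ has complexity $b^{O(1)}$.*

An *o-minimal structure* is a collection of subsets of the spaces $\mathbb R^k$, called *definable* sets. It contains the algebraic sets and is closed under Boolean operations, products, and coordinate projections. Its subsets of $\mathbb R$ must be finite unions of points and intervals. A *definable family* consists of the fibers $\{x:(x,a)\in W\}$ of one definable set $W$, as the real vector $a$ varies.

The sets defined by first-order formulas in $+,\times,<,\exp$ and real constants form an o-minimal structure $\mathbb R_{\exp}$ [22]. It remains o-minimal when all analytic functions restricted to compact boxes are added [12].

**Fact 2** ([11, Chapter 4]). *If $A$ is definable and nonempty, then $\dim(\overline A\setminus A)<\dim A$. If $\dim A\ge k$, then the projection of $A$ onto some $k$ coordinates has nonempty interior.*

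An *$r$-chart* is a $C^r$ map $\varphi:(0,1)^j\to[0,1]^k$ whose coordinates satisfy $|\partial^\alpha\varphi_i|\le\alpha!$ for all $|\alpha|\le r$. For $j=0$ it is a point. Adding unused variables, or composing with a coordinate projection, gives another $r$-chart.

**Fact 3** (Pila and Wilkie [21]). *For every definable family of subsets of $(0,1)^d$ and every $r$, there is an $N$ such that each nonempty member $Y$ is covered by the images of at most $N$ $r$-charts with domain $(0,1)^{\dim Y}$.*

For polylogarithmic bounds we need control over the dependence on $r$.

**Definition 2.** Let $G\subseteq\mathbb R^q$ be an open box, possibly unbounded, with $q\ge d$. Analytic functions $f_1,\dots,f_t$ on $G$ form a *Pfaffian chain of degree $D$* if each first partial derivative of each $f_i$ is a polynomial of degree at most $D$ in $z,f_1(z),\dots,f_i(z)$.

Let $\Phi(z)$ be a disjunction of at most $D$ conjunctions. Each conjunction has at most $D$ conditions of the form $p>0$ or $p=0$, where $p$ is a real polynomial of degree at most $D$ in $z,f_1(z),\dots,f_t(z)$. We call the projection of $\{z\in G:\Phi(z)\}$ onto the first $d$ coordinates a *Pfaffian set of order $q+t$ and degree $D$*. Its *truncation* to a compact box $B\subset G$ is the projection of $\{z\in B:\Phi(z)\}$.

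**Fact 4** (Binyamini and Vorobjov [8]; Binyamini, Novikov, and Zak [7]). *The sets of the o-minimal structure generated by restricted Pfaffian functions can be arranged in classes $\Omega(F,D)$, increasing in $F$ and $D$, with these properties.*

*(a) A truncation of a Pfaffian set of order $F$ and degree $D$ lies in $\Omega(F',D')$. Here $F'$ depends only on $F$, and $D'$ is polynomial in $D$ for fixed $F$. Neither depends on the box or on the real coefficients.*

*(b) A fixed first-order formula, applied to sets in $\Omega(F,D)$ and to real polynomials of degree at most $D$, defines a set in $\Omega(F',D')$. Here $F'$ depends only on $F$ and the formula, and $D'$ is polynomial in $D$ when these are fixed.*

*(c) Let $Y\subseteq[0,1]^d$ be a nonempty set in $\Omega(F,D)$, let $r\ge1$, and let $0<\delta<1/2$. There are $r$-charts with domain $(0,1)^{\dim Y}$ whose images come within distance $\delta$ of every point of $Y$. For fixed $F$, their number is polynomial in $D$, $r$, and $\log(1/\delta)$.*

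**Fact 5** (Wilkie [22]). *Every set definable in $\mathbb R_{\exp}$ is a coordinate projection of a set $\{z:p(z_1,\dots,z_q,e^{z_1},\dots,e^{z_q})=0\}$, where $p$ is a real polynomial.*

Substituting values for the parameters shows that the members of a family definable in $\mathbb R_{\exp}$ are Pfaffian sets of uniformly bounded order and degree.

## 5. Learning concepts with algebraic boundaries

The *threshold degree* $\Delta(g)$ is the least $k\ge1$ such that some real polynomial of degree at most $k$ is positive on $g$ and negative on $\mathcal N_n^d\setminus g$. Our algorithm is efficient whenever $\Delta(g)$ is small.

### 5.1. The algorithm

The algorithm of Maass and Turán [18] learns any halfspace over $\{1,\dots,N\}^M$, using halfspaces as hypotheses. It makes $O(M^2(\log M+\log N))$ equivalence queries and takes time polynomial in $M$ and $\log N$.

Let $v_k(y)$ be the vector of all $M_k=\binom{k+d}{d}$ monomials of degree at most $k$ in $y$.

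> **LEARN-BY-DEGREE**$(n,d)$
>
> For $k=1,2,\dots$, carry out phase $k$:
>
> 1. Start a new copy of the halfspace algorithm with $M=M_k$ and $N=n^k$.
> 2. When it proposes a halfspace $H$, query the hypothesis $\{y:v_k(y)\in H\}$.
> 3. If the answer is "yes," stop. If it is a counterexample $y$, pass $v_k(y)$ to the copy.
> 4. End the phase if the copy halts, fails, or exceeds its query or time bound.

Every hypothesis is a single polynomial inequality.

### 5.2. Analysis

**Theorem 1.** *LEARN-BY-DEGREE identifies any target $g$ with $O(\Delta(g)^{2d+2}\log n)$ equivalence queries, in time polynomial in $\Delta(g)$ and $\log n$.*

*Proof.* Phase $k$ makes $O(k^{2d+1}\log n)$ queries and takes time polynomial in $k$ and $\log n$. If $k\ge\Delta(g)$, there is a halfspace $H^*$ with $g=\{y:v_k(y)\in H^*\}$. Every point passed to the copy is then a valid counterexample for the target $H^*$. The copy cannot exceed its bounds on such a sequence, so the oracle answers "yes" during this phase. ∎

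To bound the threshold degree, we first remove real coefficients in the standard way.

**Lemma 1.** *Let $p$ be a real polynomial of degree at most $D\ge1$. There is an integer polynomial $t$ of degree at most $D$ such that, on the grid, $t\ge1$ where $p>0$ and $t\le-1$ elsewhere. Its coefficients and its values on the grid have absolute value at most $2^L$, where $L=O(D^{d+1}\log n)$.*

*Proof.* The requirements are linear inequalities in the $M=M_D$ coefficients of $t$, with integer entries bounded by $n^D$. Since the grid is finite, a large multiple of $p-\eta$ satisfies them for small $\eta>0$.

Take a minimal face of the feasible polyhedron. It contains a point obtained by setting some variables to zero and solving a nonsingular subsystem for the others. Multiply this point by the absolute value of the determinant of the subsystem. By Cramer's rule, the result is an integer solution with entries at most $(Mn^D)^M$ in absolute value. Its values on the grid are bounded by $(Mn^D)^{M+1}$. ∎

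**Lemma 2.** *If $g$ is a Boolean function of $m$ inequalities $p_i>0$ of degree at most $D$, then*
$$\Delta(g)=O\big(m\log(2m)\,D^{d+2}\log n\big).$$

*Proof.* Replace each $p_i$ by the polynomial $t_i$ of Lemma 1, and take $L$ to be an integer. Write the label of $y$ as $f(\operatorname{sgn}t_1(y),\dots,\operatorname{sgn}t_m(y))\in\{-1,1\}$. Following Newman [19], put
$$A(u)=\prod_{j=0}^L(u+2^j).$$
For $1\le u\le2^L$ we have
$$\frac{|A(-u)|}{A(u)}=\prod_{j=0}^L\frac{|u-2^j|}{u+2^j}\le\frac13.$$
Indeed, every factor is at most 1, and a factor with $2^j\le u\le2^{j+1}$ is at most $1/3$.

Let $s$ be the least integer with $9^s\ge2m$, and define
$$q(y)=\sum_{\sigma\in\{-1,1\}^m}f(\sigma)\prod_{i=1}^mA(\sigma_it_i(y))^{2s}.$$
At a grid point $y$, the product belonging to the true sign vector has some value $w>0$. The other products are nonnegative, and their sum is at most
$$w\big((1+9^{-s})^m-1\big)\le w(\sqrt e-1)<w.$$
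Thus $q(y)$ has the correct sign. The degree of $q$ is at most $2sm(L+1)D$. ∎

The learner never forms this sum. It needs only the existence of $q$. Theorem 1 and Lemma 2 give the following.

**Theorem 2.** *For constant $d$, LEARN-BY-DEGREE identifies any Boolean function of $m$ real polynomial inequalities of degree at most $D$ in time polynomial in $m$, $D$, and $\log n$.*

## 6. Replacing a tame set by a semialgebraic set

### 6.1. Integer polynomials that are small near a chart

In $k$ variables there are more monomials than there are Taylor coefficients along a $(k-1)$-dimensional chart, even when the order of the expansion is much larger than the degree. The next lemma uses this surplus. Its parameter $s$ trades the number of polynomials against their degree.

**Lemma 3.** *There is a constant $c=c(d)$ with the following property. Let $1\le k\le d$, let $s\ge2$ be an integer, and let $\varphi:(0,1)^{k-1}\to[0,1]^k$ be an $s^{d+1}$-chart. There is a list of at most $(sn^{1/s})^c$ nonzero integer polynomials in $k$ variables, each of degree at most $s^c$, such that every $x\in[0,2n]^k$ within distance $n^{-s^c}$ of the image of $2n\varphi$ satisfies $|P(x)|<1$ for some $P$ on the list.*

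*Proof.* Put $\psi=2n\varphi$ and
$$r=s^{d+1},\qquad b=2s^d,\qquad M=b^k,\qquad R=r^{k-1}.$$
Since $k\le d$, we have $M\ge2R$. Also put
$$A=(2n)^{kb},\qquad H=8RMA,\qquad E=4(2r)^k\,kb\,MHA,\qquad J=\lceil kb\,E^{1/r}\rceil.$$
The numbers $r,R,M$ are all $b^{O(1)}$, so $E=n^{O(b)}$. Since $b/r=2/s$, it follows that $J=(sn^{1/s})^{O(1)}$. Divide the domain of $\varphi$ into $J^{k-1}$ cubes of side $1/J$. We construct one polynomial for each cube.

We use the $M$ monomials $x^\beta$ with $0\le\beta_i<b$. By the Leibniz rule, $\partial^\alpha(\varphi^\beta)/\alpha!$ is a sum of at most $(kb)^{|\alpha|}$ products, each bounded by 1 in absolute value. Hence, if $P$ is a combination of these monomials with coefficients in $[-H,H]$, then
$$\frac{|\partial^\alpha(P\circ\psi)|}{\alpha!}\le MHA\,(kb)^{|\alpha|}\qquad(|\alpha|\le r).\tag{6.1}$$

Fix a cube with center $t_0$. For $|\alpha|<r$ define the linear functional
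$$u_\alpha(P)=J^{-|\alpha|}\,\frac{\partial^\alpha(P\circ\psi)(t_0)}{\alpha!}.$$
There are at most $R$ of these functionals. By (6.1), their values lie in $[-MHA,MHA]$. Divide this range into $8RMHA=H^2$ intervals of length $1/(4R)$.

There are $(H+1)^M>H^{2R}$ polynomials with coefficients in $\{0,\dots,H\}$. Two of them therefore fall in the same interval for every $\alpha$. Their difference $P$ is a nonzero integer polynomial with coefficients in $[-H,H]$, and $|u_\alpha(P)|\le1/(4R)$ for all $|\alpha|<r$.

There are at most $(2r)^k$ indices with $|\alpha|=r$. For every $t$ in the cube, Taylor's theorem and (6.1) give
$$|P(\psi(t))|\le\frac14+(2r)^kMHA\left(\frac{kb}{J}\right)^r\le\frac12.$$
When $k=1$, the domain is a point and there is no remainder term.

On $[0,2n]^k$ the polynomial $P$ has Lipschitz constant at most $kb\,MHA\le E/4$. Thus $|P|\le3/4$ at all points of $[0,2n]^k$ within distance $1/E$ of the image of the cube.

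For a sufficiently large $c$ depending on $d$, we have $J^{k-1}\le(sn^{1/s})^c$, $kb\le s^c$, and $1/E\ge n^{-s^c}$. ∎

We fix this constant $c$ for the rest of the section.

### 6.2. Lowering the dimension

Let $K=[1,n]^d$. For a definable set $X$ and an algebraic set $V$ in $\mathbb R^d$, define the *relative boundary*
$$Y(X,V)=K\cap\overline{V\cap X}\cap\overline{V\setminus X}.$$
It has two properties.

**(B1)** If $\dim V\le k$, then $\dim Y(X,V)\le k-1$. Indeed, $V$ is closed, so each point of $Y(X,V)$ belongs to exactly one of $V\cap X$ and $V\setminus X$. It lies in $\overline A\setminus A$, where $A$ is the other set. Now apply Fact 2.

**(B2)** A connected subset of $K\cap V$ that avoids $Y(X,V)$ is contained in $X$ or disjoint from $X$. Indeed, it is covered by the closed sets $\overline{V\cap X}$ and $\overline{V\setminus X}$, and these do not meet within it.

**Lemma 4.** *Let $X\subseteq\mathbb R^d$ be definable. Let $V=Z(Q)$, where $\deg Q\le h$, $h\ge1$, and $\dim V\le k$ for some $1\le k\le d$. Let $s\ge2$, and let $\varphi_1,\dots,\varphi_N:(0,1)^{k-1}\to[0,1]^d$ be $s^{d+1}$-charts. Suppose that every point of $Y(X,V)$ is within distance $n^{-s^c}$ of the image of some $2n\varphi_j$. Put $T=(N+1)hsn^{1/s}$. Then there are*

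- *a set $S\subseteq X$ of complexity $T^{O(1)}$, and*
- *$T^{O(1)}$ polynomials $Q'$ of degree at most $2s^c$, each with $\dim Z(Q')\le k-1$,*

*such that every grid point of $X\cap V$ lies in $S$ or in one of the sets $Z(Q')$.*

*Proof.* Let $I$ be a set of $k$ coordinates. Project each chart onto these coordinates and apply Lemma 3. Let $\mathcal P_I$ be the union of the resulting lists. It has at most $N(sn^{1/s})^c$ members, each involving only the variables in $I$. Define
$$U_I=\{x\in K\cap V: P(x)^2\ge1\text{ for all }P\in\mathcal P_I\}.$$
Projection does not increase distances, so Lemma 3 shows that $U_I$ avoids $Y(X,V)$. By (B2), each component of $U_I$ is contained in $X$ or disjoint from it.

Let $S$ be the union, over all $I$, of the components of $U_I$ that are contained in $X$. Each $U_I$ has complexity $T^{O(1)}$. By Fact 1, so does $S$.

For every choice of one polynomial $P_I\in\mathcal P_I$ for each $I$, form
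$$Q'=\sum_IP_I^2.$$
There are at most $2^d$ sets $I$, so there are $T^{O(1)}$ choices. The projection of $Z(Q')$ onto the coordinates in $I$ lies in the zero set of the nonzero polynomial $P_I$, and so has empty interior. This holds for every $I$, and Fact 2 gives $\dim Z(Q')\le k-1$.

Finally, let $y$ be a grid point of $X\cap V$ that lies in no $Z(Q')$. Then for some $I$, no member of $\mathcal P_I$ vanishes at $y$. Their values at $y$ are integers, so $y\in U_I$. The component of $U_I$ containing $y$ meets $X$, and hence is part of $S$. ∎

### 6.3. The structure theorems

**Theorem 3.** *Let $\mathcal F$ be a family of subsets of $\mathbb R^d$ definable in an o-minimal structure, and let $\varepsilon>0$. There is a constant $C=C(\mathcal F,\varepsilon)$ such that, for all $X\in\mathcal F$ and $n\ge2$, some set $S\subseteq X$ of complexity at most $Cn^\varepsilon$ satisfies $S\cap\mathcal N_n^d=X\cap\mathcal N_n^d$.*

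*Proof.* We prove the following claim by induction on $k$.

> For all $h\ge1$ and $\varepsilon>0$ there is a constant $C$ with this property. If $X\in\mathcal F$, $n\ge2$, and $V=Z(Q)$ with $\deg Q\le h$ and $\dim V\le k$, then some $S\subseteq X$ of complexity at most $Cn^\varepsilon$ contains all grid points of $X\cap V$.

The theorem is the case $k=d$, $Q=0$.

For $k=0$, the set $V$ is finite. Thus $X\cap V$ is a union of components of $V$, and Fact 1 bounds its complexity in terms of $h$.

Let $k\ge1$, and let $a=a(d)$ be large enough that both bounds $T^{O(1)}$ in Lemma 4 are at most $T^a$. Fix an integer $s\ge\max(2,2a/\varepsilon)$.

The sets $Y(X,V)/(2n)\subseteq(0,1)^d$ belong to one definable family. Its parameters are those of $X$, the coefficients of $Q$, and the real number $n$. By (B1) and Fact 3, each of these sets is covered by at most $N$ $s^{d+1}$-charts with domain $(0,1)^{k-1}$. The number $N$ depends only on $\mathcal F$, $h$, and $s$.

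Apply Lemma 4. We have $T^a\le C_1n^{\varepsilon/2}$, where $C_1$ does not depend on $X$, $V$, or $n$. Apply the induction hypothesis to each $Z(Q')$, with degree bound $2s^c$ and exponent $\varepsilon/2$. This gives at most $C_1n^{\varepsilon/2}$ subsets of $X$, each of complexity at most $C_2n^{\varepsilon/2}$. Their union with the set $S$ of Lemma 4 proves the claim. ∎

**Theorem 4.** *For every $F$ there is a constant $a(F)$ with the following property. If $X\subseteq\mathbb R^d$ is a Pfaffian set of order at most $F$ and degree at most $D$, then some $S\subseteq X$ of complexity at most $(2D\log n)^{a(F)}$ satisfies $S\cap\mathcal N_n^d=X\cap\mathcal N_n^d$.*

*Proof.* Choose a witness $z\in G$, as in Definition 2, for each of the finitely many grid points of $X$. A compact box in $G$ contains all these witnesses. The truncation of $X$ to this box is a subset of $X$ with the same grid points, so we may replace $X$ by it. By Fact 4(a), $X$ then lies in $\Omega(F',D')$, with $F'$ constant and $D'$ polynomial in $D$. All constants in this proof may depend on $F$, which is at least $d$.

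Take $s=\lceil\log n\rceil+1$, so that $n^{1/s}\le2$. Consider any $V=Z(Q)$ with $\deg Q\le2s^c$ and $\dim V\le k$, where $k\ge1$. By Fact 4(b), the set $Y(X,V)/(2n)$ lies in $\Omega(F'',D'')$, with $F''$ constant and $D''$ polynomial in $D$ and $s$.

Apply Fact 4(c) with
$$r=s^{d+1},\qquad\delta=\frac{n^{-s^c}}{2n}.$$
Both $r$ and $\log(1/\delta)$ are polynomial in $s$. In view of (B1), the hypothesis of Lemma 4 therefore holds with $N$ polynomial in $D$ and $s$. Hence both bounds $T^{O(1)}$ in that lemma are at most one number $B\ge2$, which is polynomial in $D$ and $\log n$ and independent of $V$.

Begin with $V=\mathbb R^d$, and apply Lemma 4 recursively to the sets $Z(Q')$. The degree bound $2s^c$ is preserved, and the dimension bound falls at each step. The recursion has depth at most $d$ and branching at most $B$.

Each internal node contributes a subset of $X$ of complexity at most $B$. At a leaf, $V$ is finite and contributes $X\cap V$, which has complexity $s^{O(1)}$ by Fact 1. The union of these $O(B^d)$ sets contains every grid point of $X$ and has the required complexity. ∎

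Neither proof needs a lower bound on the distance from a grid point to the boundary of $X$. This is why arbitrary real parameters cause no difficulty.

## 7. Learning concepts with transcendental boundaries

We can now prove the main result.

**Theorem 5.** *Let $d$ be constant, and let the target be an arbitrary Boolean function of $m$ sets $X_1,\dots,X_m\subseteq\mathbb R^d$. Given only $n$ and $d$, LEARN-BY-DEGREE identifies the target from equivalence queries within the following time bounds.*

*(i) If the $X_i$ are Pfaffian sets of order at most $F$ and degree at most $D$, the time is polynomial in $m$, $D$, and $\log n$ for each constant $F$. The sets may use different Pfaffian chains.*

*(ii) If the $X_i$ belong to a fixed family definable in $\mathbb R_{\exp}$, the time is polynomial in $m$ and $\log n$. The polynomial depends on the family.*

*(iii) If the $X_i$ belong to a fixed family $\mathcal F$ definable in any o-minimal structure, then for every $\varepsilon>0$ the time is at most $C(\mathcal F,\varepsilon)\,m^{O(1)}n^\varepsilon$.*

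*Proof.* Suppose that each $X_i$ agrees on the grid with a set of complexity at most $b$. The target is then a Boolean function of at most $mb$ inequalities of degree at most $b$. By Theorem 2, the time is $(2mb\log n)^{O(1)}$, where the exponent depends only on $d$.

For (i), take $b$ from Theorem 4. Part (ii) follows from (i) and Fact 5. For (iii), apply Theorem 3 with a sufficiently small multiple of $\varepsilon$. ∎

The polynomial dependence on $D$ in part (i) covers some classes of growing size. For example, consider a sigmoidal network with one hidden layer and decision region
$$c_0+\sum_{i=1}^k\frac{c_i}{1+\exp(\lambda w_i\cdot x+b_i)}>0.$$
Suppose that the $w_i$ are integer vectors with entries in $[-W,W]$, while $\lambda$, the $b_i$, and the $c_i$ are arbitrary reals. Clearing the positive denominators gives a polynomial inequality of degree at most $2dkW$ in $e^{\lambda x_1},\dots,e^{\lambda x_d}$. This is a Pfaffian set of order $2d$. For constant $d$, it is therefore learned exactly in time polynomial in $k$, $W$, and $\log n$.

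### 7.1. Other number formats and circuit size

The results are not tied to evenly spaced grids. Call $u/v$ a *$b$-bit rational* and $u2^v$ a *$b$-bit floating-point number* if $u,v$ are integers of absolute value less than $2^b$, with $v>0$ in the first case.

**Corollary 6.** *Fix a family of subsets of $\mathbb R^d$ definable in $\mathbb R_{\exp}$. Let the domain consist of the points with $b$-bit rational coordinates, or of those with $b$-bit floating-point coordinates, each coordinate given as a pair $(u,v)$. Every member of the family is exactly learnable on this domain from equivalence queries in time polynomial in $b$. Membership in it is decided by a Boolean circuit of size polynomial in $b$.*

*Proof.* Shift the $2d$ integers describing a point into $\mathcal N_n$, where $n=2^{b+1}$. The decoding map is definable in $\mathbb R_{\exp}$, with $n$ as a parameter. The preimages of the members of the family, with invalid codes excluded, therefore form a definable family in dimension $2d$. Apply Theorem 5(ii).

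The label of an invalid code is known, and such a code is never returned as a counterexample. This does not affect the bound in Theorem 1 on the length of a sequence of valid counterexamples.

By Fact 5, Theorem 4, and Lemma 2, each preimage has threshold degree polynomial in $b$. By Lemma 1, it is represented by an integer polynomial with polynomially many terms and coefficients of polynomial length. A circuit evaluates this polynomial and outputs its sign. ∎

Apply the corollary to the set $\{(x,z):z\le f(x)\}$, where $f$ is any fixed function definable in $\mathbb R_{\exp}$. Binary search on $z$ then gives circuits of size polynomial in $b$ that compute $\lfloor2^bf(x)\rfloor$ exactly, for all $b$-bit inputs with $|f(x)|\le2^b$. No transcendence conjecture is needed. The circuits are nonuniform, and we do not claim an efficient way to construct them from a formula for $f$.

## 8. Tolerating false counterexamples

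As in [10], suppose that the oracle may return, at most $l$ times in total, a point that the hypothesis classifies correctly. An answer of "yes" is always truthful. The learner need not know $l$.

**Theorem 7.** *With such an oracle, LEARN-BY-DEGREE identifies $g$ in time polynomial in $\Delta(g)$, $l$, and $\log n$. Thus the bounds of Theorems 2 and 5 remain valid with an additional factor $(l+1)^{O(1)}$.*

*Proof.* Each phase starts afresh and has its own query and time limits. If the algorithm has not stopped earlier, one of the phases $\Delta(g),\dots,\Delta(g)+l$ receives no false counterexample. By the proof of Theorem 1, that phase ends with "yes." Sum the limits of the phases up to this one. ∎

## 9. Limits on any learner

In this section the learner is any deterministic strategy. It may use membership queries, arbitrary hypotheses, and unlimited time. It receives $n$, but no description of the boundary.

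**Lemma 5.** *Suppose that $2^t$ targets agree outside a set of $t$ grid points and realize every labeling of that set. For some one of these targets, a truthful oracle forces the learner to make more than $t$ queries.*

*Proof.* The oracle begins with all $t$ labels undecided. On a membership query at an undecided point, it fixes that label. On an equivalence query, it fixes one undecided label contrary to the hypothesis and returns that point. Each query fixes at most one label, so none of the first $t$ queries ends the session. Some target is consistent with all the answers. ∎

Every subset of $\{1,\dots,k\}^d$ is a Boolean function of $dk$ halfspaces. Hence, for $n\ge m$, Boolean functions of $m$ halfspaces already require $\lfloor m/d\rfloor^d$ queries. The exponents in our bounds must therefore grow with $d$.

We next show that Theorem 5(iii) cannot be improved to any fixed rate, and that smoothness cannot replace tameness. For $f:[0,1]\to\mathbb R$, let
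$$X_f=\{(x_1,x_2)\in[0,1]^2:x_2\le f(x_1)\}.$$
If $f$ is the restriction of an entire function, the dilates of $X_f$ form a family definable in an o-minimal structure [12].

**Theorem 8.** *Fix a deterministic learner and a function $\varepsilon(n)$ tending to zero.*

*(i) There is an entire function $f$, real on the real line, such that the target represented by $nX_f$ forces more than $n^{\varepsilon(n)}$ queries for infinitely many $n$.*

*(ii) There is a $C^\infty$ function $f$ such that the target represented by $nX_f$ forces more than $n/\log n$ queries for infinitely many $n$.*

The construction in (i) adapts the familiar use of rapidly convergent series to produce analytic curves with many rational points; see [21].

*Proof.* (i) We construct polynomials $f_0,f_1,\dots$ with rational coefficients, each mapping $[0,1]$ into $[1/4,3/4]$. We also construct integers $n_1<n_2<\cdots$ and positive margins $\gamma_1,\gamma_2,\dots$. Start with $f_0=1/2$.

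At stage $j$, let $h=\max(1,\deg f_{j-1})$, and let $b$ be a common denominator of the coefficients of $f_{j-1}$. Put $n_j=bt^h$, where $t$ is a large integer. Since $t=(n_j/b)^{1/h}$ and $\varepsilon(n)\to0$, we can choose $t$ so that $t>n_j^{\varepsilon(n_j)}$ and $n_j$ exceeds all earlier $n_i$. The $t$ points
$$\big(n_j\,i/t,\ n_jf_{j-1}(i/t)\big),\qquad i=1,\dots,t,\tag{9.1}$$
belong to the grid.

For $\sigma\in\{-1,1\}^t$, interpolation gives a rational polynomial $q_\sigma$ that equals $\sigma_i$ at $i/t$ and equals 1 at every other $u/n_j$ with $u\in\mathcal N_{n_j}$. Consider the functions $f_{j-1}+\eta q_\sigma$ for a sufficiently small rational $\eta>0$. After scaling by $n_j$, their graphs contain no grid point. The associated targets agree outside (9.1) and realize all labelings of (9.1). We also take $\eta$ small enough that, for every $\sigma$,
$$|\eta q_\sigma(z)|\le2^{-j}\min(1/4,\gamma_1,\dots,\gamma_{j-1})\qquad\text{for all complex }|z|\le j.\tag{9.2}$$

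Choose $\sigma$ by Lemma 5, and put $f_j=f_{j-1}+\eta q_\sigma$. Define
$$\gamma_j=\min_{u,v\in\mathcal N_{n_j}}|f_j(u/n_j)-v/n_j|>0.$$

By (9.2), each $f_j$ maps $[0,1]$ into $[1/4,3/4]$, and the sequence converges uniformly on compact sets to an entire function $f$. Also, $|f-f_j|<\gamma_j$ on $[0,1]$. Thus $f$ and $f_j$ give the same target at resolution $n_j$, and this target forces more than $n_j^{\varepsilon(n_j)}$ queries.

(ii) We take $f=1/2+\sum_j\beta_j$, where $\beta_j$ is smooth and supported in $(a_j/2,a_j)$. Let $a_1=1$. For $j>1$, choose $0<a_j<\min(a_{j-1}/2,1/n_{j-1})$. Choose an even $n_j$, larger than all earlier ones, so that $(a_j/2,a_j)$ contains $t>n_j/\log n_j$ numbers of the form $u/n_j$.

Any signs at these $t$ numbers are realized by a smooth function $\beta_j$ supported in the interval. After scaling, its derivatives of orders $0,\dots,j$ are bounded by $2^{-j}/n_j$. The signs determine the labels of the $t$ points $(u,n_j/2)$ and affect no other grid point. Choose them by Lemma 5.

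The series converges together with all its derivatives, so $f$ is smooth. Later terms vanish on $[1/n_j,1]$ and do not change the target at resolution $n_j$. ∎

## 10. Concluding remarks

In constant dimension, an exact learner needs no advance knowledge of the slopes, degrees, or special functions that describe a tame boundary. Polynomial inequalities suffice as hypotheses. The time is polylogarithmic in $n$ for exponential families and for Pfaffian sets of constant order and degree, and it is subpolynomial for every o-minimal family. The exponents are large, and we have not tried to optimize them.

Several questions remain. Our time bound for algebraic boundaries grows as $D^{O(d^2)}$. Can it be reduced to $D^{O(d)}$?

The exponent in Theorem 5(i) depends on the Pfaffian order. In particular, we do not know whether a level set of a mixture of $k$ arbitrary Gaussians can be learned exactly in time polynomial in $k$ and $\log n$, for constant $d$.

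Finally, halving learns a member of a known definable family with $O(\log n)$ queries. Can a polynomial-time learner attain this query bound for every family definable in $\mathbb R_{\exp}$?

## References

[1] J. Alman, S. Patel, and R. A. Servedio, *Learning functions of halfspaces*, arXiv:2603.08700, 2026.

[2] D. Angluin, *Queries and concept learning*, Machine Learning, 2 (1988), pp. 319–342.

[3] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006.

[4] R. Beigel, N. Reingold, and D. Spielman, *PP is closed under intersection*, J. Comput. System Sci., 50 (1995), pp. 191–202.

[5] A. Beimel and E. Kushilevitz, *Learning boxes in high dimension*, Algorithmica, 22 (1998), pp. 76–90.

[6] S. Ben-David, N. H. Bshouty, and E. Kushilevitz, *A composition theorem for learning algorithms with applications to geometric concept classes*, in Proc. 29th ACM Symposium on Theory of Computing, 1997, pp. 324–333.

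[7] G. Binyamini, D. Novikov, and B. Zak, *Wilkie's conjecture for Pfaffian structures*, Ann. of Math., 199 (2024), pp. 795–821.

[8] G. Binyamini and N. Vorobjov, *Effective cylindrical cell decompositions for restricted sub-Pfaffian sets*, Int. Math. Res. Not., 2022, pp. 3493–3510.

[9] E. Bombieri and J. Pila, *The number of integral points on arcs and ovals*, Duke Math. J., 59 (1989), pp. 337–357.

[10] N. H. Bshouty, P. W. Goldberg, S. A. Goldman, and H. D. Mathias, *Exact learning of discretized geometric concepts*, SIAM J. Comput., 28 (1998), pp. 674–699.

[11] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.

[12] L. van den Dries, A. Macintyre, and D. Marker, *The elementary theory of restricted analytic fields with exponentiation*, Ann. of Math., 140 (1994), pp. 183–205.

[13] Y. Filmus, S. Moran, E. Nesterova, N. Rosenfeld, and A. Shlimovich, *Strategic PAC learnability via geometric definability*, arXiv:2605.13426, 2026.

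[14] P. Habegger, *Diophantine approximations on definable sets*, Selecta Math., 24 (2018), pp. 1633–1675.

[15] M. Karpinski and A. Macintyre, *Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks*, J. Comput. System Sci., 54 (1997), pp. 169–176.

[16] A. R. Klivans, R. O'Donnell, and R. A. Servedio, *Learning intersections and thresholds of halfspaces*, J. Comput. System Sci., 68 (2004), pp. 808–840.

[17] N. Littlestone, *Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm*, Machine Learning, 2 (1988), pp. 285–318.

[18] W. Maass and G. Turán, *How fast can a threshold gate learn?*, in Computational Learning Theory and Natural Learning Systems: Constraints and Prospects, MIT Press, 1994.

[19] D. J. Newman, *Rational approximation to $|x|$*, Michigan Math. J., 11 (1964), pp. 11–14.

[20] J. Pila, *On the algebraic points of a definable set*, Selecta Math., 15 (2009), pp. 151–170.

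[21] J. Pila and A. J. Wilkie, *The rational points of a definable set*, Duke Math. J., 133 (2006), pp. 591–616.

[22] A. J. Wilkie, *Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function*, J. Amer. Math. Soc., 9 (1996), pp. 1051–1094.

[23] A. J. Wilkie, *Rational points on definable sets*, in O-Minimality and Diophantine Geometry, London Math. Soc. Lecture Note Ser. 421, Cambridge University Press, 2015.
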